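# Online Classification with Predictions versus Peeks

Claude

*Autonomous unpublished manuscript*

## Abstract

In online classification with predictions, a learner is shown forecasts of the future examples, and these forecasts occasionally fail. We ask how much the learner gains if every failure is announced beforehand, so that the forecasts become reliable *peeks* at the stream. For binary classes, a mistake bound of $P$ with peeks implies a mistake bound of $O(P^{3/2})$ with ordinary predictions, and we construct classes that attain the exponent $3/2$. More generally, we determine up to universal constants all pairs of curves that occur as the optimal horizon-free mistake bounds of a class in the two models, as the number of failures varies. It follows that, at long horizons, the guarantee of Raman and Tewari is tight for every feasible combination of Littlestone dimension $d$ and offline mistake bound. Individual classes can beat it by a factor of order $d^{1/3}$, and none can beat it by more.

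## 1 Introduction

Online classification is a game of $T$ rounds. In round $t$, Nature shows an example $x_t\in\mathcal X$, and the learner guesses its binary label before seeing it. In the realizable setting, the labels come from an unknown member of a known class $\mathcal H$. The best deterministic mistake bound is then the Littlestone dimension $d$ of $\mathcal H$ [Littlestone, 1988]. An *offline* learner, which sees all the examples at the start, may achieve a smaller bound $b$ [Ben-David et al., 1997]. Chase et al. [2025] proved that $b=\Omega(\sqrt d)$ always, and that some classes have $b=O(\sqrt d)$.

Raman and Tewari [2024] connected these two settings by giving the learner a *Predictor*, which forecasts the remaining examples and revises its forecast whenever it errs. If there are $n-1$ errors, the stream falls into $n$ correctly forecast *phases*. With an optimal offline subroutine and no restriction on $T$, their learner makes
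$$O(\min\{d,\ nb\})\tag{1}$$
mistakes. They also asked whether a sum could replace the product in their bounds, and ruled this out for thresholds with a lower bound of order $n\log(T/n)$. That argument concerns classes of infinite Littlestone dimension, and does not tell us how sharp (1) is when $d$ is finite.

Their lower bound uses a special Predictor. It lists the next few examples correctly and fills the rest of its forecast with a dummy symbol, so the learner always knows when the next error will come. They call the resulting game *Online Classification with Peeks*. A general Predictor gives no such warning. Does the warning matter, and what mistake bounds are possible with and without it? We answer both questions.

1. **The value of a warning.** If $P$ mistakes suffice with $n$ peeks, then $O(P^{3/2})$ suffice with any Predictor that has $n$ phases. Conversely, some class needs $\Theta(n^2)$ mistakes in the first model and $\Theta(n^3)$ in the second. At horizon $T$, the largest ratio between the two models is $\Theta(\min\{n,\sqrt{\log(2T/n)}\})$.

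2. **All possible rates.** As functions of $n$, the two optimal mistake bounds start at the same value, are concave up to constants, and lie between $\Omega(\min\{d,\sqrt{dn}\})$ and $d$. Apart from the fact that peeks never hurt, there are no other restrictions. In particular, there is a single class for which the product in (1) is tight for every $n$, while with peeks it can be replaced by the sum $b+\sqrt{dn}$.

The closest earlier work is that of Chase et al. [2025], which treats $n=1$. We borrow two of their ideas: hiding information in sparse random labels away from a path in a tree, and an adversary that forces mistakes only on balanced examples. Our construction superimposes random labels of many densities, so that one class works for all $n$. Near the path, it places them on one side only, which is what separates predictions from peeks. Appendix A discusses other related work.

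## 2 Preliminaries

Throughout, $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least two members, and all streams are realizable. Logarithms are base 2 and $a\wedge b=\min\{a,b\}$. The symbols $O$, $\lesssim$ and $\asymp$ hide universal constants only.

A tree $(\xi_u)_{u\in\{0,1\}^{<d}}$ of examples is *shattered* if, for each $w\in\{0,1\}^d$, some $h\in\mathcal H$ has $h(\xi_u)=w_{|u|+1}$ for all proper prefixes $u$ of $w$. The Littlestone dimension $\operatorname L(\mathcal H)$ is the supremum of such $d$, so $\operatorname L(\mathcal H)\le\log|\mathcal H|$. We also use Sauer's lemma [Sauer, 1972]: a class of VC dimension $v$ induces at most $(r+1)^v$ labelings on $r$ points.

### 2.1 Online Classification with Predictions

After $x_t$ is revealed, and before the learner guesses its label, a Predictor outputs a forecast $\hat x^t_{1:T}\in(\mathcal X\cup\{\star\})^T$. Here $\star\notin\mathcal X$ is a dummy symbol. Following Raman and Tewari [2024], Predictors are *consistent*, meaning $\hat x^t_{1:t}=x_{1:t}$, and *lazy*, meaning $\hat x^t=\hat x^{t-1}$ whenever $\hat x^{t-1}_t=x_t$.

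A round $t\ge2$ with $\hat x^{t-1}_t\neq x_t$ is an *error*. We reserve the word *mistake* for the learner. A new *phase* starts in round 1 and at each error. Define
$$\operatorname M_n(T,\mathcal H)=\inf_{\mathcal A}\ \sup\ \mathbb E\Big[\sum_{t=1}^T\mathbb 1\{\hat y_t\ne y_t\}\Big].$$
The infimum is over randomized learners. The supremum is over deterministic Predictors and streams on which there are at most $n$ phases.

### 2.2 Online Classification with Peeks

**Definition 1 (Peeks).** A Predictor *gives peeks* on $x_{1:T}$ if each of its forecasts has the form $(x_1,\dots,x_u,\star,\dots,\star)$ for some $u\le T$.

Define $\operatorname M^\star_n(T,\mathcal H)$ like $\operatorname M_n(T,\mathcal H)$, but require the Predictor to give peeks on the stream. The peeks may have unequal lengths. Cutting each forecast of an arbitrary Predictor just before its first wrong entry produces peeks with the same error times. Thus the models differ only in whether the learner is warned.

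We write $\operatorname M_n(\mathcal H)$ and $\operatorname M^\star_n(\mathcal H)$ for the suprema over $T$. The proofs for this section are in Appendix B, and use the following standard result.

**Lemma 1** [Littlestone and Warmuth, 1994]**.** *Deterministic Weighted Majority with $N$ experts makes at most $3(M+\log N)$ mistakes if some expert makes at most $M$.*

**Lemma 2.** *Fix $T$ and $\mathcal H$, and omit them from the notation.*

1. *We have $\frac12\le \operatorname M^\star_n\le \operatorname M_n\le \operatorname L(\mathcal H)$, and $\operatorname M^\star_1=\operatorname M_1$ is the optimal offline mistake bound.*
2. *Both $\operatorname M_n$ and $\operatorname M^\star_n$ are nondecreasing and subadditive in $n$.*
3. *For $n\le T$, we have $\operatorname M_n\le 3\operatorname M^\star_n+6n\log(2T/n)$.*

### 2.3 Learning with Advice

An *advised learner* is a deterministic learner that may, at any time, read further bits from a tape. The tape is written with knowledge of the target hypothesis and the whole game. The learner's *cost* is the number of bits read plus the number of mistakes. Advice can be removed by the standard device of running one expert per tape, as in Cesa-Bianchi et al. [1996] and Ben-David et al. [2009].

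**Lemma 3.** *For every advised learner, there is a deterministic learner without advice that makes $O(C+1)$ mistakes in every game where some tape gives cost at most $C$. It need not know $C$.*

## 3 Optimal Rates with Predictions and with Peeks

Our main result identifies the possible shapes of the two curves $n\mapsto\operatorname M^\star_n(\mathcal H)$ and $n\mapsto\operatorname M_n(\mathcal H)$.

**Definition 2 (Admissibility).** A pair of functions $p,m:\mathbb N\to\mathbb R$ is *$d$-admissible* if

- $p$ and $m$ are nondecreasing, while $p(n)/n$ and $m(n)/n$ are nonincreasing;
- $d\wedge\sqrt{dn}\le p(n)\le m(n)\le d$ for all $n$;
- $p(1)=m(1)$.

**Theorem 4 (Classification).** *Let $d\in\mathbb N$. For every $\mathcal H$ with $\operatorname L(\mathcal H)=d$, there is a $d$-admissible pair such that*
$$\operatorname M^\star_n(\mathcal H)\asymp p(n)\quad\text{and}\quad \operatorname M_n(\mathcal H)\asymp m(n)\qquad\text{for all }n.\tag{2}$$
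*Conversely, for every $d$-admissible pair, there is a finite class with $\operatorname L(\mathcal H)=d$ that satisfies (2).*

In the converse, both upper bounds are achieved by one deterministic learner that does not know $n$. Since $m(n')\le(1+n'/n)m(n)$, and likewise for $p$, they extend to randomized Predictors with at most $n$ phases in expectation. Each lower bound holds against randomized learners, with a fixed Predictor that sees only the examples.

Theorem 4 shows exactly how far (1) can be improved.

**Corollary 5 (Sums and products).** *If $\operatorname L(\mathcal H)=d$ and $\operatorname M_1(\mathcal H)=b$, then for all $n$,*
$$\underbrace{d\wedge\big(b+\sqrt{dn}\big)}_{\text{sum rate}}\ \lesssim\ \operatorname M^\star_n(\mathcal H)\ \le\ \operatorname M_n(\mathcal H)\ \le\ \underbrace{d\wedge nb}_{\text{product rate}}.$$
*For every $d$ and $b\in[\sqrt d,d]$, each of the following holds for some class with $\operatorname L(\mathcal H)=d$ and $\operatorname M_1(\mathcal H)\asymp b$, simultaneously for all $n$:*

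1. *both curves have the product rate;*
2. *both curves have the sum rate;*
3. *$\operatorname M_n$ has the product rate and $\operatorname M^\star_n$ has the sum rate.*

For $n\le d$, the product rate exceeds the sum rate by a factor of at most $n\wedge\sqrt{d/n}\le d^{1/3}$. For $n\ge d$ it does not exceed it at all. The factor $d^{1/3}$ is reached, up to a constant, at $d=n^3$ and $b=n^2$.

For those parameters, the third class behaves very differently in the two models. With $n-1$ announced errors, it is as easy as offline learning. With $n-1$ unannounced errors, it is as hard as learning with no Predictor. No larger separation is possible, even for infinite Littlestone dimension.

**Theorem 6 (The value of a warning).** *For every $\mathcal H$ and all $n\le T$,*
$$\operatorname M_n(T,\mathcal H)\ \lesssim\ \operatorname M^\star_n(T,\mathcal H)^{3/2}
\qquad\text{and}\qquad
\frac{\operatorname M_n(T,\mathcal H)}{\operatorname M^\star_n(T,\mathcal H)}\ \lesssim\ n\wedge\sqrt{\log\frac{2T}{n}}.$$
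*Both bounds are tight. For every $n$, some class has $\operatorname M^\star_n(\mathcal H)\asymp n^2$ and $\operatorname M_n(\mathcal H)\asymp n^3$. For all $n\le T$, some class attains the second bound up to a universal constant.*

These results are derived in Appendices E and F from two ingredients. One is a lower bound valid for all classes (Theorem 10). The other, which takes most of the work, is the following pair of examples.

**Lemma 7 (Building blocks).** *Let $a\le D$ be powers of 4, where 1 is allowed. There are classes $\mathcal F_{D,a}$ and $\mathcal G_{D,a}$ of Littlestone dimension $D$ with the following properties for all $n$.*

- *(i) With at most $n$ phases, each class can be learned at cost $O\big(D\wedge(an+\sqrt{Dn})\big)$.*
- *(ii) With at most $n$ peeks, $\mathcal G_{D,a}$ can be learned at cost $O\big(D\wedge(a+\sqrt{Dn})\big)$.*
- *(iii) If $T\ge n2^a$, then $\operatorname M^\star_n(T,\mathcal F_{D,a})$ and $\operatorname M_n(T,\mathcal G_{D,a})$ are at least $\frac12(D\wedge an)$.*

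*For each class, one advised learner achieves the upper bounds for all $n$ and $T$.*

### 3.1 Construction of the classes

Let $D=4^I$. The examples are the *nodes* $v\in\{0,1\}^{<D}$, and there is one hypothesis $h_w$ for each $w\in\{0,1\}^D$. Fix $w$, and let $\delta(v)$ be the length of the longest common prefix of $v$ and $w$. A node is *on the path* if it is a prefix of $w$. We order strings lexicographically, with a prefix before its extensions.

**Blocks.** For $0\le i\le I$, an *$i$-block* is a set $B=\{ru:|u|<4^i\}$ whose *root* $r$ is a node of length divisible by $4^i$. We call $i$ its *scale*. The $i$-blocks partition the nodes, and each $i$-block with $i\ge1$ is a union of $(i-1)$-blocks, its *sub-blocks*.

The block $B$ is *active* if $r$ is on the path. In that case, $w[B]$ denotes the $4^i$ bits that follow $r$ in $w$. There are $D/4^i$ active $i$-blocks, and for $i\ge1$ each has four active sub-blocks. A block containing an active block is active. The blocks with $4^i=a$ are called *cells*.

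**Marks.** Set $K_i=3\cdot2^i$ and $N_i=3\cdot4^i\cdot2^{2^i}$, so that $\log N_i=O(2^i)$.

**Lemma 8.** *For each $i\ge1$, there is a binary matrix $A_i$, with rows indexed by $\{0,1\}^{4^i}$ and columns by $\{0,1\}^{<4^i}$, that has no all-one $K_i\times K_i$ submatrix and no all-zero $N_i\times N_i$ submatrix.*

*Proof.* Let $s=2^i$, and make each entry 1 independently with probability $2^{-s}$. There are at most $2^{s^2}$ rows and at most $2^{s^2}$ columns. The expected number of forbidden submatrices is therefore at most
$$2^{2K_is^2-sK_i^2}+2^{2N_is^2-2^{-s}N_i^2}=2^{-3s^3}+2^{-N_is^2}<1.\qquad\square$$

Let $A_0(\omega,\varnothing)=\omega$ for $\omega\in\{0,1\}$. This matrix has one column, so it has both properties too. An active $i$-block $B$ with root $r$ *marks* its node $ru$ if $A_i(w[B],u)=1$. Lemma 8 gives the following.

**Observation 1.** Suppose the learner can identify an active $i$-block $B$, together with either $K_i$ nodes that $B$ marks or $N_i$ nodes of $B$ that it does not mark. Then $O(2^i)$ bits of advice reveal $w[B]$, and hence the prefix of $w$ down to the bottom of $B$.

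**Labels.** The two classes differ in which nodes are *sheltered*:

- in $\mathcal F_{D,a}$, all nodes of active cells are sheltered;
- in $\mathcal G_{D,a}$, only the nodes $v<w$ of active cells are sheltered.

All other nodes are *exposed*. Nodes on the path are sheltered in both classes. Define
$$h_w(v)=\begin{cases}w_{|v|+1}&\text{if $v$ is on the path},\\ 1&\text{if $v$ is exposed and some active block marks it},\\ 0&\text{otherwise.}\end{cases}$$
Both classes have $2^D$ members and shatter the tree $\xi_u=u$, so both have Littlestone dimension $D$.

The intuition for $\mathcal G_{D,a}$ is as follows. Nature can present a cell in lexicographic order and make the learner guess $a$ bits of $w$. It should stop right after the last node on the path, because later nodes are exposed and leak deeper bits of $w$. However, this stopping time reveals most of the bits to be guessed, and a peek discloses it in advance.

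**Levels.** If $h_w(v)=1$, the *level* $\lambda(v)$ is the least scale of an active block that marks $v$. This is 0 for nodes on the path. If $h_w(v)=0$, set $\lambda(v)=\infty$.

**Observation 2.** An active $j$-block does not mark any exposed node of level greater than $j$.

Naming an arbitrary node of a $j$-block takes about $4^j$ bits. The next lemma, proved in Appendix C, shows that a forecast can reduce the relevant cost to about $2^j$.

**Lemma 9 (Locating a node).** *Suppose the learner is given an active $j$-block $B$, an integer $Q\ge0$, and a list $v_1,v_2,\dots$ of distinct nodes of $B$. If at most $Q$ of $v_1,\dots,v_t$ have level greater than $j$, then $O(2^j+\log(Q+1))$ bits of advice reveal a prefix of $w$ longer than $\delta(v_t)$. The learner need not know $t$ or any labels.*

### 3.2 Proof of upper bound (i) in Lemma 7

The tape can spell out $w$ at cost $O(D)$. So it suffices to prove the bound $O(an+\sqrt{Dn})$ for $n\le D$. Choose $s=2^{j_0}$ with $s\le\sqrt{D/n}<2s$. The tape starts by specifying $j_0$ and which procedure to run, using $O(\sqrt D)$ bits.

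The learner remembers past labels, so repeated examples can be ignored. At the start of a phase, it removes from the forecast all $\star$'s, all examples whose labels it has seen, and all repetitions. This leaves a list of distinct new nodes. The new nodes played in the phase form an initial segment $S$ of this list.

**Predictions.** The learner stores a prefix $z$ of $w$, which is initially empty and only grows. An active $i$-block with root $r$ is *known* if $|r|+4^i\le|z|$. Active blocks contained in a known block are known.

The learner predicts 1 on $v$ exactly when $\lambda(v)<\infty$ and the $\lambda(v)$-block containing $v$ is known. It can evaluate this rule from $z$. Indeed, if $v$ lies in a known block, then $|v|<|z|$. Hence $z$ determines whether $v$ is on the path, whether it is exposed, and which known blocks mark it. Once $z=w$, the learner makes no mistakes and reads no advice.

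Every mistake is at a node $v$ of finite level whose $\lambda(v)$-block is active and unknown. We *blame* that block.

**Choosing a scale.** At the start of a phase, let $B_j$ be the $j$-block containing the node $z$. It is active and unknown. Call $B_j$ *saturated* if $S\cap B_j$ contains at least
$$Q_j=N_j(4^j2^a+1)$$
nodes of level greater than $j$. Call it *spent* if it is saturated, or if $S$ meets an active $j$-block deeper than $B_j$.

> **Algorithm 1: One phase of the advised learner**
>
> 1. Read the least $j\ge j_0$ for which $B_j$ is not spent.
> 2. Use advice to extend $z$ so that $|z|>\delta(v)$ for all $v\in S\cap B_j$.
> 3. Predict by the rule above. After a mistake on $v$, read $\lambda(v)$, using $O(1+|\lambda(v)-j_0|)$ bits. When an $i$-block has been blamed $K_i$ times in the game, make it known by Observation 1.
> 4. When the phase ends, if $j>j_0$ and $B_{j-1}$ is still unknown, use advice to make it known.

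Assume for now that the index in line 1 exists.

**Line 2 costs $O(2^j+a)$.** One bit says whether $S\cap B_j$ is empty. If it is not, apply Lemma 9 to the list restricted to $B_j$, with $v_t$ maximizing $\delta$ over $S\cap B_j$. The nodes $v_1,\dots,v_t$ lie in $S$ and $B_j$ is not saturated, so we may take $Q=Q_j$.

**Line 4 costs $O(2^j+a)$.** Write $i=j-1$. By minimality of $j$, the block $B_i$ is spent. Suppose first that some $v\in S$ lies in a deeper active $i$-block. The $j$-block containing $v$ is active and no shallower than $B_j$, so it equals $B_j$. Line 2 has then already made $B_i$ known.

So if $B_i$ is unknown at line 4, it is saturated. The learner can also tell which nodes of $S\cap B_i$ have level greater than $i$. Since $B_i$ was unknown throughout, they are the nodes labeled 0 and the mistakes whose reported level exceeds $i$.

Split the first $Q_i$ of these nodes into $4^i2^a+1$ groups of size $N_i$. At each depth, fewer than $2^a$ nodes are sheltered, so some group consists of exposed nodes. The tape names that group, and Observations 2 and 1 apply.

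**Total cost of lines 1, 2 and 4.** A phase with $j>j_0$ turns the active block $B_{j-1}$ from unknown to known, which happens once per block. Therefore
$$\sum_{\text{phases}}2^j\ \le\ ns+\sum_{i\ge j_0}\frac D{4^i}\,2^{i+1}\ \le\ ns+\frac{4D}{s}.\tag{3}$$
These lines cost $O(an+ns+D/s)$ in total.

**Total cost of line 3.** An $i$-block is blamed at most $K_i$ times. Counting both mistakes and advice, it contributes $O(2^i(1+|i-j_0|))$. All blocks of scale greater than $j_0$ together contribute
$$O\Big(\sum_{i>j_0}\frac{D}{4^i}\,2^i(1+i-j_0)\Big)=O(D/s).$$

We claim that, in each phase, at most one block of each scale $i\le j_0$ is blamed. Let $C$ be such a block, blamed for a mistake on $v$. The $j$-block containing $C$ is active, is unknown, and meets $S$. Active $j$-blocks above $B_j$ are known, and those below it miss $S$. Hence $v\in B_j$.

Let $z'$ be the value of $z$ just after line 2. The root $r$ of $C$ satisfies $|r|\le\delta(v)<|z'|$. Since $C$ is unknown, also $|z'|<|r|+4^i$. Only one active $i$-block satisfies both conditions, proving the claim.

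The small scales thus contribute $O\big(\sum_{i\le j_0}2^i(1+j_0-i)\big)=O(s)$ per phase.

**The exceptional phase.** If line 1 finds no index, then $B_I$, the whole domain, is saturated. This means that $S$ contains at least $Q_I$ nodes labeled 0. The tape signals this case. Run lines 2 and 3 with $j=I$ and with $S$ cut off at its $Q_I$-th zero. The analysis of those lines is unchanged.

On seeing that zero, the learner recovers all of $w$ by the grouping argument for line 4. This happens at most once and adds $O(\sqrt D+a)$ to the cost.

The total cost is $O(an+ns+D/s+\sqrt D)=O(an+\sqrt{Dn})$. $\square$

### 3.3 Proof of upper bound (ii) in Lemma 7

With peeks, the learner knows $S$ when the phase starts, so it can reorder $S$ before using Lemma 9. In $\mathcal G_{D,a}$, every node $v>w$ is exposed. We run Algorithm 1 with a new definition: $B_j$ is *saturated* if $S\cap B_j$ contains at least $N_j$ nodes $v>w$ of level greater than $j$. We show that lines 2 and 4 now cost $O(2^j)$.

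For line 2, list $S\cap B_j$ in decreasing lexicographic order. The strings with a given prefix form an interval of this order. Hence $\delta$ is maximized at the last listed node greater than $w$, or at the first listed node less than $w$. Take that node as $v_t$. All of $v_1,\dots,v_{t-1}$ exceed $w$ and $B_j$ is not saturated, so Lemma 9 applies with $Q=N_j$.

For line 4, let $i=j-1$. As before, $B_i$ is saturated, and the learner knows which nodes of $S\cap B_i$ have level greater than $i$. The $N_i$ lexicographically largest of them exceed $w$, so they are exposed. Observations 2 and 1 apply.

Inequality (3) and the analysis of line 3 remain valid, giving cost $O(ns+D/s)$.

If line 1 finds no index, the whole domain is saturated in the new sense. Handle that one phase as in Section 3.2, at an extra cost of $O(\sqrt D+a)$. At its end, recover $w$, if it is still unknown, by the argument just given for line 4 with $i=I$. This happens at most once, so the total is $O(a+\sqrt{Dn})$. $\square$

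### 3.4 Lower bounds

*Proof of (iii) in Lemma 7.* Draw $w$ uniformly. Nature spends one phase on each of the first $n\wedge(D/a)$ active cells. On seeing the root of a cell, the Predictor forecasts that cell in lexicographic order, followed by $\star$'s. In the last phase, it pads with repetitions of the cell's last node instead, and Nature follows this forecast to the end.

For $\mathcal F_{D,a}$, Nature plays each cell completely, so the Predictor gives peeks. For $\mathcal G_{D,a}$, Nature leaves each cell other than the last immediately after its deepest node on the path. Moving to the next root causes one error.

In both cases, every node played before a path node $v$ is sheltered, and the learner's entire view at that point is determined by $v$. The label $w_{|v|+1}$ is therefore a fresh fair coin. There are $D\wedge an$ such rounds. $\square$

The remaining lower bound holds for every class, even with peeks.

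**Theorem 10.** *If $\operatorname L(\mathcal H)\ge d$ and $n\le T$, then*
$$\operatorname M^\star_n(T,\mathcal H)\ \gtrsim\ d\ \wedge\ \sqrt{dn}\ \wedge\ n\log\frac{2T}n.$$
*Moreover, one deterministic Predictor, which sees only the examples, witnesses this bound for all learners.*

Up to constants, this contains the lower bound of Raman and Tewari [2024] as $d\to\infty$, and that of Chase et al. [2025] when $n=1$ and $T\to\infty$. It does not follow by applying the latter to $n$ layers of a shattered tree, because labels revealed in one layer may give away the deeper layers. Appendix D shows that a peek can force $s/2$ expected mistakes while using up only $O(s^2)$ of a potential that starts at $d/2$.

## 4 Discussion

The number of errors does not determine the value of a Predictor. Knowing when each forecast expires can reduce the mistake bound polynomially, so a lower bound proved through peeks can fall polynomially short of the truth.

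Two questions remain. First, the exponent $3/2$ relies on Theorem 10, whose proof uses binary labels, and we have not determined the exponent for larger label spaces. Second, Theorem 4 takes a supremum over the horizon. A classification jointly in $n$ and $T$ would refine both it and Theorem 6.

## A More Related Works

**Transductive Online Learning.** Ben-David et al. [1997] proved an offline lower bound of order $\sqrt{\log d}$. Hanneke et al. [2023] raised it to $\log d$ and classified the rates in $T$, before Chase et al. [2025] reached the optimal $\sqrt d$. The "splitting experts" in the last paper play a role similar to the advice in line 3 of Algorithm 1.

**Other Information about the Future.** Raman et al. [2025] extend learning with a Predictor to regression. Livni and Singla [2026] reveal a random part of the stream in advance, while Hanneke and Shaeiri [2026] reveal the set of examples but not their order. We know of no earlier comparison of announced and unannounced forecast errors in online classification.

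**Abstention.** A Predictor that gives peeks abstains whenever it would be wrong, as in the "knows what it knows" model of Li et al. [2008]. That model concerns the difficulty of learning in this way. Here we fix the number of failures and measure the benefit to a second learner that uses the forecasts.

## B Proof of Lemmas 2 and 3

*Proof of Lemma 2.* Part 1 and monotonicity follow from the definitions, Littlestone's mistake bound, and a random label at a point where two hypotheses differ. Below we use that any sequence of forecasts that is consistent and lazy along one stream is produced by some Predictor.

For subadditivity, run an $n$-phase learner during the first $n$ phases and a fresh $n'$-phase learner afterwards.

For the first learner, replace each $\star$ in the forecast of phase $n$ by the nearest example before it. Its view is then the start of a game with at most $n$ phases, in which Nature follows this forecast to the end and labels by the target.

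For the second learner, delete the first $n$ phases from each forecast, and restore length $T$ by repeating the last entry. Its view is the start of a game with at most $n'$ phases, whose stream is padded with $x_T$. Both modifications preserve peeks, so the guarantees add in either model.

For part 3, create an expert for each $E\subseteq\{2,\dots,T\}$ with $|E|<n$. In round $t$, this expert overwrites the forecast with $\star$'s from the first position of $E$ after $t$, if there is one. It then follows a near-optimal learner for $n$ peeks, predicting 0 if its input becomes invalid. When $E$ is the true set of errors, that learner receives peeks. There are at most $(eT/n)^n$ experts. Apply Lemma 1, take expectations, and use $\log(eT/n)\le2\log(2T/n)$. $\square$

*Proof of Lemma 3.* For $c=1,2,4,\dots$, let $\mathcal A_c$ run Weighted Majority over the $2^c$ tapes that are zero after position $c$. A copy that encounters invalid advice predicts 0. If $c\ge C$, then $\mathcal A_c$ makes at most $6c$ mistakes.

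In each round, follow the least $c$ for which $\mathcal A_c$, simulated from round 1, has made at most $6c$ mistakes so far. We make at most $6c+1$ mistakes while following $\mathcal A_c$, and never pass the first $c\ge C$. The total is $O(C+1)$. $\square$

## C Proof of Lemma 9

Let $K=K_0+\dots+K_j\le6\cdot2^j$ and $R=(Q+1)K$. Let $C_i$ be the $i$-block containing $v_t$, so $C_j=B$. We descend through $i=j,j-1,\dots$, maintaining that $C_i$ is active and that the learner has identified it. If we reach $i=0$, then $v_t$ is on the path, and one more bit of $w$ finishes the description.

For $i\ge1$, consider only the listed nodes in $C_i$. Call such a node *stray* if its sub-block is inactive. Number the sub-blocks of $C_i$ in order of first appearance in the list. The tape says which of three cases holds.

**Case 1: at least $R$ of $v_1,\dots,v_t$ are stray.** The tape names the active sub-blocks among the first $R+4$. There are at most four, so this takes $O(\log R)$ bits. The learner deletes their nodes and keeps the first $R$ remaining ones. Any undeleted active sub-block first appears after at least $R$ inactive ones. The kept nodes are therefore exactly the first $R$ strays, and they lie among $v_1,\dots,v_t$.

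Split them into $Q+1$ groups of size $K$. In some group, every node has level at most $j$. A stray lies in no active block of scale less than $i$, so each node of this group is marked by one of $C_i,\dots,C_j$. By the pigeonhole principle, some $C_{i'}$ marks at least $K_{i'}$ of them.

The tape names the group, the scale $i'$ and these nodes, using $O(\log(Q+1)+K)$ bits. Observation 1 then reveals $w$ down to the bottom of $C_{i'}$. This prefix is longer than $|v_t|\ge\delta(v_t)$, and we stop.

**Case 2: Case 1 fails, and $C_{i-1}$ contains fewer than $R$ of $v_1,\dots,v_t$.** The number of $C_{i-1}$ is at most $R+3$, and $v_t$ is among its first $R$ listed nodes. So $O(\log R)$ bits identify $v_t$. Since $B$ is active, there are at most $4^j$ possibilities for $\delta(v_t)$. The tape gives $\delta(v_t)$ and the next bit of $w$, and we stop.

**Case 3: Case 1 fails, and $C_{i-1}$ contains at least $R$ of $v_1,\dots,v_t$.** Every sub-block containing $R$ of these nodes is active. Thus $C_{i-1}$ is active, and it is among the first four sub-blocks to accumulate $R$ nodes as the list is read. Two bits identify it, and the descent continues.

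Case 3 occurs at most $j$ times, and the other cases at most once in total. The advice has length $O(j+K+\log R)=O(2^j+\log(Q+1))$. $\square$

## D Proof of Theorem 10

Fix a shattered tree $(\xi_u)$ of depth $d$ and one witnessing hypothesis for each $w\in\{0,1\}^d$. We identify each $w$ with its hypothesis.

### Step 1: A potential

For nonempty $V\subseteq\{0,1\}^d$, let $V_u$ be the set of its members with prefix $u$, and put
$$\Phi(V)=\max_{u:\,V_u\neq\emptyset}\Big(\log|V_u|-\frac{d-|u|}2\Big).$$
Then $\Phi(\{0,1\}^d)=d/2$. Passing to a maximizing prefix resembles the density-restoring step in lifting theorems [Göös et al., 2017]. Let $u$ be a maximizer, and let $\mu$ be uniform on $V_u$. The definition gives three facts:

- (a) $d-|u|\ge2\Phi(V)$;
- (b) $\mu(V_{u'})\le2^{-(|u'|-|u|)/2}$ for every extension $u'$ of $u$;
- (c) $\Phi(W)\ge\Phi(V)-\log(1/\mu(W))$ for every nonempty $W\subseteq V_u$.

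### Step 2: One peek

**Lemma 11.** *Let $s\in\mathbb N$ and $\Phi(V)\ge5s^2$. There are a sequence of fewer than $2^s$ examples and a randomized rule for labeling it in order, with the following properties. Given the earlier labels, each label is either determined or a fair coin, and every run uses exactly $s$ coins. Each of the $2^s$ outcomes agrees with all members of some nonempty $V'\subseteq V$ with $\Phi(V')\ge\Phi(V)-8s^2$.*

*Proof.* By (c), it suffices that each outcome has $\mu$-mass at least $\tau=2^{-8s^2}$. If there are $s$ examples on which every label pattern has mass at least $\tau$, label them with $s$ coins. So assume that every $s$-tuple of examples has a *light* pattern, of mass less than $\tau$.

We first adapt the balanced-split adversary of Chase et al. [2025]. Let $\varepsilon=2^{-5s}$. An example is *balanced* for $W\subseteq V_u$ if each label is given to it by at least an $\varepsilon$ fraction of $W$.

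Maintain a collection of *branches*, each a subset of $V_u$ with a count. Start with $V_u$ and count 0. A branch is *live* while its count is less than $s$. As long as some branch is live, append to the sequence an example balanced for that branch, and update every live branch as follows.

- If the example is balanced for the branch, split the branch by label and increase the count of both parts by one. The labeling rule tosses a coin here.
- Otherwise, keep only the majority part. The rule uses the majority label.

Every step splits a vertex of a binary tree of depth $s$, so there are at most $2^s-1$ steps. A branch with count $c$ therefore has mass at least $\varepsilon^c(1-\varepsilon)^{2^s}\ge\varepsilon^c/2$.

We must check that a live branch $W$ always has a balanced example. If it has none, walk down the tree from $u$ for $10s^2$ steps, following the majority labels of $W$. This is possible by (a). At least a fraction $1-10s^2\varepsilon\ge1/2$ of $W$ follows the whole walk. Its endpoint $u'$ then has
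$$\mu(V_{u'})\ge\varepsilon^{s-1}/4>2^{-5s^2},$$
which contradicts (b).

It remains to label the examples appended after a branch $W$ has reached count $s$. We have $\mu(W)\ge2^{-5s^2-1}$. For each set of $s$ positions in the sequence, fix a light pattern and delete the members of $W$ that show it. There are at most $2^{s^2}$ such sets, so the deleted mass is at most $2^{-7s^2}\le2^{-5s^2-2}$.

The remainder has mass at least $2^{-5s^2-2}$ and shatters no $s$ positions. By Sauer's lemma, it induces at most $2^{s^2}$ labelings of the sequence. One of them has mass at least $2^{-6s^2-2}\ge\tau$. It agrees with the labels already assigned on this branch, and the rule follows it to the end. $\square$

### Step 3: Combining the peeks

Let $s=\big\lfloor\sqrt{d/(18n)}\wedge\log(T/n)\big\rfloor$. In each case below, the last peek is padded to round $T$ by repeating its last example.

If $s=0$, then $d<18n$ or $T<2n$, and the claimed bound is $O(d\wedge n)$. Nature walks down the tree for $d\wedge n$ steps with random labels, using one peek per step. This forces $(d\wedge n)/2$ expected mistakes.

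If $s\ge1$, it suffices to force $ns/2$ expected mistakes. We have $d\ge18ns^2$ and $T\ge n2^s$. Suppose first that $|\mathcal X|<2^s$. Since $|\mathcal H|\ge2^d$, Sauer's lemma gives VC dimension at least $d/s\ge ns$. One peek containing $ns$ shattered points with random labels is enough.

Otherwise, fix $2^s$ distinct *signal* examples, indexed by $\{0,1\}^s$. Start with $V=\{0,1\}^d$. In each of $n$ phases, Nature plays the sequence from Lemma 11 and replaces $V$ by $V'$.

Every phase after the first is opened by the signal indexed by the previous phase's coins. Nature gives the signal its $\mu$-majority label and restricts $V$ accordingly, before applying Lemma 11. By (c), this lowers $\Phi$ by at most 1. Before each application of Lemma 11 we therefore have
$$\Phi(V)\ge d/2-9s^2(n-1)\ge9s^2.$$
The stream is realizable because $V$ stays nonempty. Each phase takes at most $2^s$ rounds before padding, and $ns$ labels are fair coins.

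Finally, fix all arbitrary choices in advance. The signals then determine all past coins, and hence the examples of the current phase. A Predictor that sees only the examples can thus give the required peeks. $\square$

## E Proof of Theorem 4 and Corollary 5

**Necessity.** Let $f$ be either curve of $\mathcal H$, and put $\tilde f(n)=\min_{r\le n}nf(r)/r$. By Lemma 2, $f(n)\le\lceil n/r\rceil f(r)\le2nf(r)/r$ for $r\le n$. Hence $f/2\le\tilde f\le f$.

The ratio $\tilde f(n)/n$ is nonincreasing by definition. The function $\tilde f$ is nondecreasing because
$$\tilde f(n+1)=\tfrac{n+1}n\tilde f(n)\wedge f(n+1).$$
By Theorem 10, $\max\{\tilde f(n),\,d\wedge\sqrt{dn}\}\asymp f(n)$. Define $p$ and $m$ as this maximum for $f=\operatorname M^\star$ and $f=\operatorname M$ respectively. Part 1 of Lemma 2 gives the remaining conditions for admissibility.

**Sufficiency.** If $d<4$, any finite class of dimension $d$ works, so let $d\ge4$. For $r\in\{1,\dots,d\}$ and $f\in\{p,m\}$, we have $f(r)\ge\sqrt{dr}\ge\max\{r,2\}$.

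Let $D$ be the largest power of 4 that is at most $f(r)/2$. Let $a$ be the smaller of $D$ and the least power of 4 that is at least $f(r)/r$. Then
$$f(r)/8<D\le f(r)/2,\qquad a\le4f(r)/r,\qquad ar\ge D.\tag{4}$$
For each $r$, take the component $\mathcal F_{D,a}$ with the parameters from $p$, and the component $\mathcal G_{D,a}$ with the parameters from $m$. Take one extra component $\mathcal F_{D',1}$ with $d\le D'<4d$. Place all $2d+1$ components on disjoint domains, extending each hypothesis by 0.

*Dimension.* The union of the first $2d$ components has Littlestone dimension at most $1+d/2\le d$. Indeed, a learner can predict 0 until the first label 1, which identifies the component.

Adding one hypothesis raises the dimension by at most 1, since a learner can follow that hypothesis until it is wrong. Add members of the extra component one at a time until the dimension is exactly $d$. Call the result $\mathcal H$.

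*Lower bounds.* For $n\le d$, apply Lemma 7(iii) to the components with $r=n$. By (4), $\operatorname M^\star_n(\mathcal H)\ge p(n)/16$ and $\operatorname M_n(\mathcal H)\ge m(n)/16$. For $n>d$, use monotonicity and $p(n)=m(n)=d=p(d)$.

*Upper bounds.* The tape names the target's component with $O(\log d)\lesssim\sqrt d\le p(n)$ bits. The learner predicts 0 outside that component and deletes such examples from its lists. For the first $2d$ components, (4) and admissibility give
$$D\wedge an\le4\Big(f(r)\wedge\frac{nf(r)}r\Big)\le4f(n),\qquad D\wedge\sqrt{Dn}\le p(n).$$
By Lemma 7(i), the $\mathcal F$ components cost $O(p(n))$ and the $\mathcal G$ components cost $O(m(n))$. The extra component costs $O(d\wedge\sqrt{dn})=O(p(n))$.

With peeks, the $\mathcal G$ components also cost $O(p(n))$, by Lemma 7(ii) and
$$a\le4m(r)/r\le4m(1)=4p(1)\le4p(n).$$
Lemma 3 removes the advice. $\square$

*Proof of Corollary 5.* The inequalities follow from Lemma 2 and Theorem 10. For the examples, let $\ell(n)=d\wedge\max\{b,\sqrt{dn}\}$ and $u(n)=d\wedge nb$. The pairs $(u,u)$, $(\ell,\ell)$ and $(\ell,u)$ are $d$-admissible, so Theorem 4 applies. $\square$

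## F Proof of Theorem 6

Write $M=\operatorname M_n(T,\mathcal H)$, $P=\operatorname M^\star_n(T,\mathcal H)$ and $\Lambda=\log(2T/n)\ge1$. By Lemma 2,
$$M\le n\operatorname M_1(T,\mathcal H)\le nP\qquad\text{and}\qquad M\le3P+6n\Lambda.$$
Since $P\ge1/2$, both upper bounds are immediate whenever $M\lesssim P$. So assume $M>6P$, which gives $M\le12n\Lambda$. We also have $M\le\operatorname L(\mathcal H)$, so Theorem 10 with $d=\lceil M\rceil$ yields $P\gtrsim M\wedge\sqrt{Mn}$.

If this minimum is $M$, we are done. Otherwise $M\lesssim P^2/n$, and multiplying by $M\le nP$ gives $M^2\lesssim P^3$. Moreover, $M/P\lesssim\sqrt{M/n}\lesssim\sqrt\Lambda$. Together with $M/P\le n$, this proves both upper bounds.

The first tightness claim is part 3 of Corollary 5 with $d=n^3$ and $b=n^2$.

The second is trivial if $T<2n$. Otherwise, let $a$ be the largest power of 4 with $n2^a\le T$, so that $a\asymp\Lambda$. Let $D$ be the least power of 4 that is at least $an$. Lemmas 7 and 3 give
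$$\frac{\operatorname M_n(T,\mathcal G_{D,a})}{\operatorname M^\star_n(T,\mathcal G_{D,a})}\ \gtrsim\ \frac{an}{a+n\sqrt a}\ \asymp\ n\wedge\sqrt\Lambda.\qquad\square$$
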